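# A Short Proof that Laplacian Regularizers Measure Local Individual Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Laplacian smoothing is used to post-process a trained model for individual fairness (IF). It is justified by a theorem of Petersen, Mukherjee, Sun and Yurochkin, which identifies the large-sample limits of the unnormalized and the normalized random walk regularizers. We give a short, self-contained proof of this theorem. The difficult random walk case reduces to a deterministic counting bound and one second-moment estimate. No empirical process theory, pointwise limit of the Laplacian or boundary-layer analysis is needed. The proof covers every compact domain and weakens the random walk bandwidth condition from $n\sigma^{d+4}/\log(1/\sigma)\to\infty$ to $n\sigma^{d+r}\to\infty$ for some $r>1$. The original statement needs two corrections, a factor of $2$ and a bandwidth condition in dimensions $d\ge5$. We prove that both are necessary.

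## 1 Introduction

Individual fairness asks a model to give similar outputs to individuals who are close in a task-specific metric [1]. Petersen *et al.* [2] impose it on a trained model by smoothing the predictions over a similarity graph. Their main theorem explains what the smoothing penalizes: as the sample grows, the Laplacian regularizer converges to a mean squared gradient, measured in the fair metric.

For the unnormalized Laplacian, this is a routine U-statistic computation. The normalized random walk Laplacian is harder, because it is not symmetric and its entries contain two layers of random denominators. The proof in [2, Appendix B.1] first replaces the denominators by population versions, using uniform empirical process bounds. It then imports the pointwise limit of the operator from [3], checks the uniform integrability of six terms, and applies Green's theorem.

We show that the limit of the operator is never needed. The regularizer is a symmetric energy plus a remainder, and the leading part of the remainder is a *product of two small errors*. Crude mean-square bounds on these errors are therefore enough. Our contributions are as follows.

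1. We prove the theorem with elementary tools. The boundary enters the random walk case through a single inequality, (5) below, which holds for every compact set.
2. We obtain the random walk limit for a wider range of bandwidths.
3. We correct two errors in the original statement. Our results cover every case in which that statement is true.

## 2 Problem Formulation

Let $x_1,\dots,x_n$ be i.i.d. with density $p$ on $\mathcal X\subset\mathbb R^d$. The fair metric is given by $d_{\mathcal X}(x,x')^2=(x-x')^\top\Sigma(x-x')$, with $\Sigma$ positive definite. For a bandwidth $\sigma>0$ and all $i,j$, including $i=j$, set
$$
W_{ij}=\frac{(\det\Sigma)^{1/2}}{(2\pi)^{d/2}\sigma^d}\exp\Big(-\frac{d_{\mathcal X}(x_i,x_j)^2}{2\sigma^2}\Big),\qquad \widetilde W=D^{-1/2}WD^{-1/2}.
$$
Here $D$ is the diagonal matrix of row sums of $W$. Let $\widetilde D$ be the corresponding matrix for $\widetilde W$. The two Laplacians of [2] are
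$$
\mathbb L_{un}=D-W,\qquad \mathbb L_{nrw}=I-\widetilde D^{-1}\widetilde W .
$$
For a fixed model $f$, we write $f_i=f(x_i)$ and $\mathbf f=(f_i)_{i=1}^n$, and we study the regularizers $\mathbf f^\top\mathbb L\mathbf f$.

### 2.1 Prior Work on Limits of Graph Laplacians

Bousquet *et al.* [4] analyzed the unnormalized regularizer as a U-statistic. We treat that case by the same standard method as [2], using Hoeffding's variance formula [5].

The matrix $\widetilde W$ belongs to the family of normalizations of Coifman and Lafon [6]. Hein *et al.* [3] found the pointwise limits of the resulting Laplacians and degrees at interior points. Zhou and Belkin [7] treated smooth boundaries. Limits of symmetric energies on smooth manifolds appear in Hein [8], Vaughn *et al.* [9], and Cheng and Wu [10]. The form $\mathbf f^\top\mathbb L_{nrw}\mathbf f$ differs from such an energy by the remainder in (1) below, which is the main difficulty here. We know of no proof in the present setting other than the one in [2].

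Our counting bound adapts the covering argument used for the distribution-free consistency of kernel regression. We take that idea from Devroye and Wagner [11], Spiegelman and Sacks [12], and Devroye and Krzyżak [13]. The last step of Lemma 2 is a weighted Schur test.

## 3 Local IF and the Limits of the Regularizers

**Definition (Local IF [2]).** A model $f$ is locally individually fair with constant $L$ if
$$
\mathbb E_{x\sim p}\Big[\limsup_{x'\to x}\frac{|f(x')-f(x)|}{d_{\mathcal X}(x,x')}\Big]\le L .
$$

Consider the energies
$$
\mathcal E_{un}=\mathbb E_{x\sim p}\big[\nabla f(x)^\top\Sigma^{-1}\nabla f(x)\,p(x)\big],\qquad
\mathcal E_{nrw}=\mathbb E_{x\sim p}\big[\nabla f(x)^\top\Sigma^{-1}\nabla f(x)\big].
$$
We work under the assumptions of [2].

**Assumption 1 (Domain).** The set $\mathcal X\subset\mathbb R^d$ is compact.

**Assumption 2 (Model).** The derivatives of $f$ of orders $0,1,2$ are bounded, and $\nabla f=0$ on $\partial\mathcal X$.

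**Assumption 3 (Density).** On $\mathcal X$ we have $0<p_{\min}\le p\le p_{\max}$, and the derivatives of $p$ of orders $1,2$ are bounded.

**Discussion on the assumptions.** As usual, a function with bounded derivatives on a compact set means the restriction of such a function on an open neighborhood. The Taylor expansions between points of $\mathcal X$ in [2] also rely on this reading. After multiplying by a cutoff, we may take $f$ and $\nabla f$ to be bounded and Lipschitz on $\mathbb R^d$. Likewise, $p$ is Lipschitz on $\mathcal X$. This is all the smoothness we use. We set $p=0$ outside $\mathcal X$. The boundary may have cusps or positive volume.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\sigma=\sigma_n\to0$.*

1. *If $n^2\sigma^d\to\infty$, then*
$$\frac{2}{n^2\sigma^2}\,\mathbf f^\top\mathbb L_{un}\mathbf f\xrightarrow{P}\mathcal E_{un}.$$
2. *If $n\sigma^{d+r}\to\infty$ for some $r>1$, and in particular if $n\sigma^{d+4}/\log(1/\sigma)\to\infty$, then*
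$$\frac{2}{n\sigma^2}\,\mathbf f^\top\mathbb L_{nrw}\mathbf f\xrightarrow{P}\mathcal E_{nrw}.$$

Both regularizers therefore control local IF in the limit. Indeed, the $\limsup$ in the definition is at most $|\Sigma^{-1/2}\nabla f(x)|$, whose mean is at most $\mathcal E_{nrw}^{1/2}\le(\mathcal E_{un}/p_{\min})^{1/2}$.

The proof is in Appendix A. Part 2 starts from the identity $\mathbb L_{nrw}=(\widetilde D-\widetilde W)+(I-\widetilde D)\mathbb L_{nrw}$. With $t_i=\widetilde D_{ii}$, it gives
$$
\frac{2}{n\sigma^2}\mathbf f^\top\mathbb L_{nrw}\mathbf f
=\underbrace{\frac1{n\sigma^2}\sum_{i,j}\widetilde W_{ij}(f_j-f_i)^2}_{S_n}
+\underbrace{\frac2{n\sigma^2}\sum_i(1-t_i)f_i\,(\mathbb L_{nrw}\mathbf f)_i}_{R_n}. \tag{1}
$$
We show that a typical row of $\widetilde W$, viewed at scale $\sigma$, has nearly the moments of a standard Gaussian. The second moments give the limit of $S_n$. The leading part of $R_n$ contains the product of the errors in the zeroth and first moments.

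**Differences from the original statement.** In [2], Part 2 has the factor $1/(n\sigma^2)$. By Theorem 1, the limit with that factor is $\mathcal E_{nrw}/2$, so the printed formula holds only when $\mathcal E_{nrw}=0$. The discrepancy comes from the pointwise limit quoted from [3], which is stated there only up to a kernel constant. For the present kernel that constant is $1/2$; compare [7, Section 2].

In [2], Part 1 assumes $n\sigma^2\to\infty$. For $d\le4$ this implies our condition. For $d\ge5$ it does not, and our condition cannot be weakened.

**Proposition 2.** *Let Assumptions 1–3 hold, and let $\sigma\to0$. If $\mathcal E_{un}>0$, the convergence in Part 1 holds only if $n^2\sigma^d\to\infty$. If $\mathcal E_{un}=0$, it always holds.*

For a concrete counterexample to the printed condition, take $d\ge5$, $p$ uniform on the unit ball, $f(x)=(1-|x|^2)^2$ and $\sigma=n^{-9/20}$. Then $n\sigma^2\to\infty$ but $n^2\sigma^d\to0$. The cause is a variance term that is bounded by $O(n^{-2})$ in [2] but has order $n^{-2}\sigma^{-d}$.

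## 4 Summary and Discussion

Both limits follow from second-moment calculations, once a counting argument has bounded the normalized weights. The bandwidth condition in Part 1 is sharp; we make no such claim for Part 2. As in [2], the theorem concerns a fixed function $f$. It does not assert convergence of the post-processed predictions themselves.

## Appendix A: Proofs of the Main Results

It suffices to treat $\Sigma=I$. The substitution $x\mapsto\Sigma^{1/2}x$ preserves the assumptions and makes the metric Euclidean. It divides both $\mathbb L_{un}$ and $\mathcal E_{un}$ by $(\det\Sigma)^{1/2}$, and it leaves $\mathbb L_{nrw}$ and $\mathcal E_{nrw}$ unchanged.

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, with density $\phi$. Put
$$
z_{ij}=\frac{x_j-x_i}{\sigma},\qquad \langle z\rangle=1+|z|,
$$
so that $W_{ij}=\sigma^{-d}\phi(z_{ij})$. We assume $\sigma\le1$. Constants $C$ may change from line to line, but never depend on $n$, $\sigma$ or the sample.

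### A.1 Proof of Theorem 1, Part 1

The rescaled regularizer equals
$$
U_n=\frac1{n^2}\sum_{i\ne j}H(x_i,x_j),\qquad H(x,y)=\sigma^{-d}\phi\Big(\frac{y-x}\sigma\Big)\Big(\frac{f(y)-f(x)}{\sigma}\Big)^2 .
$$
Since $f$ is Lipschitz, we have $0\le H\le C\sigma^{-d}$ and
$$
h(x):=\mathbb E H(x,x_2)=\mathbb E\Big[\Big(\frac{f(x+\sigma Z)-f(x)}{\sigma}\Big)^2p(x+\sigma Z)\Big]\le C .
$$
Dominated convergence gives $h(x)\to|\nabla f(x)|^2p(x)$ for every $x\in\mathcal X$. At interior points this uses the continuity of $p$, and at boundary points it uses $\nabla f(x)=0$. Hence $\mathbb EU_n\to\mathcal E_{un}$.

Terms with disjoint index pairs are independent, and $\mathbb EH(x_1,x_2)^2\le C\sigma^{-d}\,\mathbb Eh(x_1)$. Therefore
$$
\operatorname{Var}U_n=\frac{2(n-1)}{n^3}\operatorname{Var}H(x_1,x_2)+\frac{4(n-1)(n-2)}{n^3}\operatorname{Var}h(x_1)\le\frac{C}{n^2\sigma^d}+\frac Cn. \tag{2}
$$
Chebyshev's inequality finishes the proof. ∎

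### A.2 Proof of Theorem 1, Part 2

We need two lemmas. The first involves no probability.

**Lemma 1.** *For any points $x_1,\dots,x_n$, any $\sigma>0$ and any $k\ge0$,*
$$
\text{(a)}\quad\max_i\sum_j\widetilde W_{ij}\langle z_{ij}\rangle^k\le C,\qquad\qquad\text{(b)}\quad\frac1n\sum_i\frac1{t_i}\le C,
$$
*where $C$ depends only on $d$ and $k$.*

*Proof.* Put $y_i=x_i/\sigma$ and $\kappa_i=\sum_j\phi(z_{ij})$, so that $\widetilde W_{ij}=\phi(z_{ij})/\sqrt{\kappa_i\kappa_j}$. Partition $\mathbb R^d$ into the unit cubes $Q$ of the integer grid, and let $n_Q$ count the indices $i$ with $y_i\in Q$. If $y_i$ and $y_j$ share a cube, then $\phi(z_{ij})\ge c:=(2\pi e)^{-d/2}$. By Gaussian decay,
$$
\sum_Q\sup_{u\in Q}\phi(u-y)\langle u-y\rangle^{2k}\le C\qquad\text{for all }y\in\mathbb R^d. \tag{3}
$$

(a) For $y_j\in Q$ we have $\kappa_j\ge cn_Q$, so $\sum_{j:\,y_j\in Q}1/\kappa_j\le1/c$. Cauchy–Schwarz and (3) give
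$$
\Big(\sum_j\widetilde W_{ij}\langle z_{ij}\rangle^k\Big)^2\le\underbrace{\sum_j\frac{\phi(z_{ij})}{\kappa_i}}_{=1}\;\sum_j\frac{\phi(z_{ij})\langle z_{ij}\rangle^{2k}}{\kappa_j}\le C .
$$

(b) For each occupied cube, let $M_Q=\max\{\kappa_j:y_j\in Q\}$. If $y_i\in Q$, then keeping only the terms of $t_i=\sum_j\widetilde W_{ij}$ with $y_j\in Q$ gives $t_i\ge cn_Q/M_Q$. Summing over the occupied cubes and using (3),
$$
\sum_i\frac1{t_i}\le\frac1c\sum_QM_Q\le\frac1c\sum_{l=1}^n\sum_Q\sup_{u\in Q}\phi(u-y_l)\le Cn. \qquad∎
$$

Decreasing $r$ preserves the bandwidth condition, so we assume $1<r<2$. We also take $n$ large enough that $n\sigma^d\ge1$. Define the weight
$$
\omega(x)=1+\frac{|\nabla f(x)|}{\sigma},\qquad\omega_i=\omega(x_i).
$$
Since $\nabla f$ is bounded and Lipschitz,
$$
1\le\omega_i\le C/\sigma,\qquad\omega_i\le C\langle z_{ij}\rangle\,\omega_j. \tag{4}
$$
The only fact we need about the boundary is
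$$
|\nabla f(x)|\,|p(y)-p(x)|\le C|y-x|\qquad(x\in\mathcal X,\ y\in\mathbb R^d). \tag{5}
$$
If $y\in\mathcal X$, this holds because $p$ is Lipschitz on $\mathcal X$. Otherwise the segment from $x$ to $y$ meets $\partial\mathcal X$, where $\nabla f$ vanishes, so $|\nabla f(x)|\le C|y-x|$.

**Lemma 2.** *For a polynomial $g$ on $\mathbb R^d$, let $\Delta_i(g)=\sum_j\widetilde W_{ij}\,g(z_{ij})-\mathbb Eg(Z)$. Then $\mathbb E[\omega_1^r\Delta_1(g)^2]\to0$.*

*Proof.* We first prove the analogous claim for
$$
e_i(g)=\frac1n\sum_jW_{ij}\,g(z_{ij})-p(x_i)\,\mathbb Eg(Z).
$$
Given $x_1=x$, the terms $W_{1j}g(z_{1j})$ with $j\ge2$ are i.i.d. They have mean $\mathbb E[g(Z)p(x+\sigma Z)]$ and second moment at most $C\sigma^{-d}$. The term $j=1$ has size at most $C\sigma^{-d}$. Hence
$$
\mathbb E[e_1(g)^2\mid x_1=x]\le2b(x)^2+\frac{C}{n\sigma^d},\qquad b(x):=\mathbb E\big[g(Z)\big(p(x+\sigma Z)-p(x)\big)\big].
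$$
By (5), $\omega|b|\le C$ on $\mathcal X$. By the continuity of translations in $L^1$ and dominated convergence,
$$
\mathbb E|b(x_1)|\le p_{\max}\,\mathbb E\big[|g(Z)|\,\|p(\cdot+\sigma Z)-p\|_{L^1(\mathbb R^d)}\big]\to0 .
$$
Since $\omega^rb^2\le C|b|^{2-r}$, Jensen's inequality and (4) give
$$
\mathbb E[\omega_1^re_1(g)^2]\le C\big(\mathbb E|b(x_1)|\big)^{2-r}+\frac{C}{n\sigma^{d+r}}\to0. \tag{6}
$$

We now pass from $W$ to $\widetilde W$ without dividing by a degree. Let $q_i=D_{ii}/n=p(x_i)+e_i(1)$. Then $W_{ij}/n=\widetilde W_{ij}\sqrt{q_iq_j}$, so
$$
p(x_i)\Delta_i(g)=e_i(g)+\sum_j\widetilde W_{ij}\,g(z_{ij})\big(p(x_i)-\sqrt{q_iq_j}\big).
$$
The number $\sqrt{q_iq_j}$ lies between $q_i$ and $q_j$, and $p$ is Lipschitz on $\mathcal X$. Thus
$$
\big|p(x_i)-\sqrt{q_iq_j}\big|\le|e_i(1)|+|e_j(1)|+C\sigma|z_{ij}| .
$$
Using $p\ge p_{\min}$, Cauchy–Schwarz and Lemma 1(a), we obtain
$$
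\Delta_i(g)^2\le C\Big(e_i(g)^2+e_i(1)^2+\sigma^2+\sum_j\widetilde W_{ij}\,e_j(1)^2\Big).
$$
Multiply by $\omega_i^r$, average over $i$ and take expectations. For the last term, (4), Lemma 1(a) and the symmetry of $\widetilde W$ give $\sum_i\omega_i^r\widetilde W_{ij}\le C\omega_j^r$. The sample is exchangeable, so
$$
\mathbb E[\omega_1^r\Delta_1(g)^2]\le C\,\mathbb E\big[\omega_1^r\big(e_1(g)^2+e_1(1)^2\big)\big]+C\sigma^{2-r}.
$$
This tends to $0$ by (6). ∎

We now treat the two terms of (1).

**Step 1: the symmetric energy.** Taylor's formula gives
$$
|f_j-f_i-\sigma\nabla f(x_i)^\top z_{ij}|\le C\sigma^2|z_{ij}|^2. \tag{7}
$$
Together with Lemma 1(a), this yields
$$
S_n=\frac1n\sum_i\nabla f(x_i)^\top\Big(\sum_j\widetilde W_{ij}\,z_{ij}z_{ij}^\top\Big)\nabla f(x_i)+O(\sigma).
$$
Apply Lemma 2 to the entries of $zz^\top$. Since $\omega_1\ge1$ and $\mathbb EZZ^\top=I$, we get $\mathbb E\big|S_n-\frac1n\sum_i|\nabla f(x_i)|^2\big|\to0$. By the law of large numbers, $S_n\xrightarrow{P}\mathcal E_{nrw}$.

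**Step 2: the remainder.** Put
$$
\beta_i=\sum_j\widetilde W_{ij}z_{ij},\qquad \varepsilon_i=|1-t_i|+|\beta_i|,\qquad m_i=\frac1{t_i}\sum_j\widetilde W_{ij}\langle z_{ij}\rangle^2 .
$$
Lemma 1(a), and Lemma 2 applied to $g=1$ and to the coordinate functions, give
$$
\varepsilon_i\le C,\qquad\mathbb E[\omega_1^r\varepsilon_1^2]\to0. \tag{8}
$$
Both $1$ and $|\beta_i|/t_i$ are at most $m_i$, so
$$
\frac{|\beta_i|}{t_i}=|\beta_i|+(1-t_i)\frac{|\beta_i|}{t_i}\le\varepsilon_im_i .
$$
Since $(\mathbb L_{nrw}\mathbf f)_i=t_i^{-1}\sum_j\widetilde W_{ij}(f_i-f_j)$, it follows from (7) that
$$
\sigma^{-2}|(\mathbb L_{nrw}\mathbf f)_i|\le\omega_i\frac{|\beta_i|}{t_i}+Cm_i\le Cm_i(\omega_i\varepsilon_i+1).
$$
Let $s=r/(r-1)$, and write $\|Y\|_a=(\mathbb E|Y|^a)^{1/a}$. Recall that $f$ is bounded and $|1-t_i|\le\varepsilon_i$. By exchangeability and Hölder's inequality,
$$
\mathbb E|R_n|\le C\,\mathbb E\big[m_1(\omega_1\varepsilon_1^2+\varepsilon_1)\big]\le C\|m_1\|_s\big(\|\omega_1\varepsilon_1^2\|_r+\|\varepsilon_1\|_r\big).
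$$
The last factor tends to $0$ by (8), because $\omega_1^r\varepsilon_1^{2r}\le C\omega_1^r\varepsilon_1^2$ and $\|\varepsilon_1\|_r\le\|\varepsilon_1\|_2$.

It remains to bound $\|m_1\|_s$. The weights $\widetilde W_{ij}/t_i$ sum to one over $j$, so Jensen's inequality and Lemma 1(a) give
$$
m_i^s\le\frac1{t_i}\sum_j\widetilde W_{ij}\langle z_{ij}\rangle^{2s}\le\frac C{t_i}.
$$
By Lemma 1(b), $\mathbb Em_1^s=\mathbb E\big[\frac1n\sum_im_i^s\big]\le C$. Hence $\mathbb E|R_n|\to0$, and Part 2 follows from (1) and Step 1. ∎

### A.3 Proof of Proposition 2

This subsection is not needed for Theorem 1. We use the notation of A.1, where $\mathbb EU_n\to\mathcal E_{un}$ was proved using only $\sigma\to0$. Since $U_n\ge0$, Markov's inequality settles the case $\mathcal E_{un}=0$.

Suppose now that $\mathcal E_{un}>0$ and $n^2\sigma^d\not\to\infty$. Pass to a subsequence along which $n^2\sigma^d\to a\in[0,\infty)$.

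**Case $a=0$.** Since $f$ is Lipschitz, $\mathbb E\sqrt{H(x_1,x_2)}\le C\sigma^{d/2}\int|z|\sqrt{\phi(z)}\,dz$. The square root is subadditive, so $\mathbb E\sqrt{U_n}\le Cn\sigma^{d/2}\to0$. Thus $U_n\xrightarrow{P}0\ne\mathcal E_{un}$.

**Case $a>0$.** As in A.1, dominated convergence gives
$$
\sigma^d\,\mathbb EH(x_1,x_2)^2\to\mathbb E\Big[p(x_1)\int\phi(z)^2\big(\nabla f(x_1)^\top z\big)^4dz\Big]>0 .
$$
Since $\mathbb EH(x_1,x_2)\le C$, the identity in (2) shows that $\liminf\operatorname{Var}U_n>0$.

Next, expand $U_n^3$ and view each product of three factors $H$ as a multigraph with three edges. If its spanning forests have $k$ edges, then it involves at most $2k$ indices, so there are $O(n^{2k})$ such products. Fix a spanning forest and bound each of the other $3-k$ factors by $C\sigma^{-d}$. Then integrate out the leaves of the forest one at a time, using $h\le C$. This gives
$$
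\mathbb EU_n^3\le C\sum_{k=1}^3(n^2\sigma^d)^{k-3}\le C .
$$
So $U_n^2$ is uniformly integrable. Convergence of $U_n$ in probability to a constant would then force $\operatorname{Var}U_n\to0$, a contradiction. ∎
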